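# A Computational Dichotomy for Learning Mixtures of Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when low rank reduces the number of Gaussian measurements that an efficient algorithm needs to learn a mixture of $K$ matrices of size $n\times n$ and rank $r$. The samples arrive in tasks of size $t$, each generated by one unknown component. For every fixed $K$, the answer depends on one explicit algebraic condition, the existence of a *cancelling partition*. A mixture without such a partition can be learned in polynomial time from $O(nr)$ samples. Every mixture can be learned in polynomial time from $O(nr+n^2/t)$ samples, and by exhaustive search from $O(nr)$ samples. For **every** mixture with a cancelling partition, the term $n^2/t$ is necessary for low-degree polynomials, even without noise. We also reduce tensor PCA to every such mixture when $t=1$, and to every such two-component mixture along the whole curve $n^2/t$, at noise level $n^{\varepsilon}$ for any $\varepsilon>0$.

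## 1 Introduction

Let $M_1,\dots,M_K\in\mathbb R^{n\times n}$ be $K\ge2$ distinct matrices of rank at most $r$, with weights $p_1,\dots,p_K$. We observe $m$ independent tasks. Task $j$ draws a hidden label $k_j$ from $p$ and supplies $t$ independent samples
$$
y_{ji}=\langle A_{ji},M_{k_j}\rangle+\zeta_{ji},\qquad 1\le i\le t. \tag{1}
$$
The designs $A_{ji}$ have i.i.d. standard Gaussian entries, and $\zeta_{ji}\sim\mathcal N(0,\sigma^2)$. The goal is to recover the matrices from these $N=mt$ samples.

Mixed linear regression ignores the rank and uses order $n^2$ samples. For $t=1$, Chen, Ma, Poor and Chen [CMPC21] gave an efficient algorithm whose sample size is nearly linear in $n$. It requires different components to have nearly orthogonal row spaces and column spaces. This leaves open two questions that arise from their motivating applications.

- *Symmetric ambiguity.* The plausible maps between symmetric objects have the same row and column spaces. Can such mixtures be learned efficiently from $O(nr)$ samples? More generally, which mixtures can?
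- *Meta-learning.* How many samples does low rank save when tasks are larger? This is the last question posed in [CMPC21, Section 6].

### 1.1 Main contributions

Given a partition of $\{1,\dots,K\}$, let $\bar M_k$ be the $p$-weighted average of the matrices in the cell of $k$, and put $D_k=M_k-\bar M_k$. We call the partition **cancelling** if some cell has at least two elements, $\|M_k\|_{\rm F}$ is constant on each cell, and
$$
\bar M_k^\top D_l=0,\qquad \bar M_kD_l^\top=0\qquad\text{for all }k,l. \tag{2}
$$
For fixed $K$, noise level and separation, we obtain the following sample complexities.

| | Any estimator | Efficient estimator |
|---|---|---|
| No cancelling partition | $nr$ | $nr$ |
| Some cancelling partition | $nr$ | $nr+n^2/t$ |

Order $nr$ is necessary for exact recovery by parameter counting. The rest of the table comes from three results.

- *Algorithms (Theorem 1).* The upper bounds hold for every rank, with no logarithmic factors and no incoherence or condition number assumptions. Recovery is exact when $\sigma=0$.
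- *A low-degree lower bound (Theorem 2).* The barrier at $n^2/t$ holds for every cancelling mixture and every $\sigma\ge0$, with universal constants.
- *A reduction (Theorem 3).* Under the tensor PCA conjecture, the barrier applies to all polynomial-time algorithms at noise level $n^\varepsilon$. This covers every cancelling mixture when $t=1$, and all partitions into pairs and singletons when $t$ grows.

The constants in our upper bounds grow exponentially with $K\log K$.

### 1.2 Notation

We write $\|\cdot\|$ for the operator norm and $\mathsf{SVD}_s(X)$ for a best approximation of rank at most $s$. Set $R=Kr$. The operator $X\otimes X$ maps $Y$ to $\langle X,Y\rangle X$, and $\mathcal I$ is the identity on matrices. The orthogonal projection onto a space $\mathcal W$ of matrices is $\Pi_{\mathcal W}$. For orthogonal projections $P,Q$ on $\mathbb R^n$, let $P^\perp=I-P$ and
$$
\mathcal T(P,Q)=\{X:P^\perp XQ^\perp=0\}.
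$$
This space has dimension at most $n(\operatorname{rank}P+\operatorname{rank}Q)$, and its projection is $X\mapsto X-P^\perp XQ^\perp$. The letters $c,C$ denote positive universal constants. Running times refer to real arithmetic, with Gaussian sampling and eigendecomposition as primitives.

## 2 Algorithm

The algorithm needs only $K$ and $r$ as parameters. It divides the tasks into $2K+1$ batches of $m_0=\lfloor m/(2K+1)\rfloor$ tasks and $N_0=m_0t$ samples each. Every subroutine call uses a fresh batch, and "avg" denotes the average over its samples.

### 2.1 Two subroutines

**$\mathsf{PCA}(\mathcal T)$.** Form
$$
\widehat{\mathcal H}=\operatorname{avg}\ e^{-y^2/2}(\mathcal I-A\otimes A).
$$
Compress this operator to the space $\mathcal T$ and return the span of the eigenvectors of its $K$ largest eigenvalues. If $\dim\mathcal T\le K$, return $\mathcal T$.

**$\mathsf{Probe}(\mathcal W)$.** Draw $B$ uniformly from the unit ball of $\mathcal W$. With residuals $\varrho=y-\langle A,B\rangle$, return
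$$
\widehat\mu_a=\frac{\operatorname{avg}\varrho^{2a}}{(2a-1)!!}\quad(0\le a<2K),\qquad
\widehat G_a=\mathsf{SVD}_R\Big(\frac{\operatorname{avg}\varrho^{2a+1}A}{(2a+1)!!}+\widehat\mu_aB\Big)\quad(0\le a<K).
$$
For $z_k=\|M_k-B\|_{\rm F}^2+\sigma^2$, these estimate $\sum_kp_kz_k^a$ and $\sum_kp_kz_k^aM_k$.

### 2.2 Stage 1: finding a separating subspace

**Procedure.** We seek a space $\mathcal W$ of dimension at most $K$ for which the pseudometric
$$
\mathsf{dist}_{\mathcal W}(k,l)=\|\Pi_{\mathcal W}(M_k-M_l)\|_{\rm F}+\big|\|M_k\|_{\rm F}^2-\|M_l\|_{\rm F}^2\big|
$$
separates all components. There are three variants.

*Variant A (tangent space growth).* Set $\mathcal T_0=\{0\}$. For $\ell=0,\dots,K-2$:

1. Run $\mathsf{Probe}(\mathsf{PCA}(\mathcal T_\ell))$.
2. Let $P_{\ell+1}$ and $Q_{\ell+1}$ project onto the spans of the columns and rows of all $\widehat G_a$ computed so far.
3. Set $\mathcal T_{\ell+1}=\mathcal T(P_{\ell+1},Q_{\ell+1})$.

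Return $\mathsf{PCA}(\mathcal T_{K-1})$.

*Variant B (comparing tasks).* If $m\ge n^2$, return $\mathsf{PCA}(\mathbb R^{n\times n})$. Otherwise let $t'=\lfloor t/2\rfloor$. For each task of a fresh batch, form
$$
Z_j=\frac1{t'\sqrt{m_0}}\sum_{i\le t'}\operatorname{sgn}(y_{ji})A_{ji},\qquad \operatorname{sgn}(0)=1,
$$
and form $Z_j'$ in the same way from the next $t'$ samples. Let $v_1,\dots,v_K\in\mathbb R^{m_0}$ be the leading eigenvectors of the Gram matrix of the $Z_j$. Let $P,Q$ project onto the spans of the columns and rows of the $K$ matrices $\mathsf{SVD}_R(\sum_jv_{bj}Z_j')$. Return $\mathsf{PCA}(\mathcal T(P,Q))$.

*Variant C (exhaustive search).* Among all spaces spanned by $K$ matrices of rank at most $r$, return one that maximizes $\operatorname{tr}(\Pi_{\mathcal W}\widehat{\mathcal H})$ to within $1/N$.

**Rationale.** In Variant A, group together the components that cannot yet be distinguished. The probes reveal the mean of each group. The tangent space at these means has dimension $O(nr)$, so its second moments can be estimated from $O(nr)$ samples. These moments split some group unless (2) holds.

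### 2.3 Stage 2: estimation via the method of moments

Run $\mathsf{Probe}(\mathcal W)$. Form $\widehat H_0=[\widehat\mu_{a+b}]$ and $\widehat H_1=[\widehat\mu_{a+b+1}]$ for $0\le a,b<K$. Let $\widehat z_k$ be the eigenvalues of $\widehat H_0^{-1/2}\widehat H_1\widehat H_0^{-1/2}$. Solve
$$
\sum_k\widehat p_k\widehat z_k^{\,a}=\widehat\mu_a,\qquad \sum_k\widehat p_k\widehat z_k^{\,a}X_k=\widehat G_a,\qquad 0\le a<K, \tag{3}
$$
and output $\widehat M_k=\mathsf{SVD}_r(X_k)$.

### 2.4 Stage 3: local refinement in the noiseless case

Start from $X_k=\widehat M_k$ and repeat the following step on one fresh batch. Assign sample $i$ to the set $\widehat\Omega_k$ for which $|y_i-\langle A_i,X_k\rangle|$ is smallest, and update
$$
X_k\leftarrow\mathsf{SVD}_r\Big(X_k+\frac1{|\widehat\Omega_k|}\sum_{i\in\widehat\Omega_k}(y_i-\langle A_i,X_k\rangle)A_i\Big). \tag{4}
$$

## 3 Main results

### 3.1 Models and assumptions

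**Assumption 1.** For some $\gamma>0$ and all $k\ne l$, we have $\|M_k\|_{\rm F}\le1$, $p_k\ge\gamma$ and $\|M_k-M_l\|_{\rm F}\ge\gamma$.

After rescaling, every mixture satisfies this for some $\gamma$. The next quantity measures how far a mixture is from cancelling.

**Definition 1.** The *defect* of a partition with respect to projections $P,Q$ is the largest of
$$
\|\bar M_k-P\bar M_kQ\|_{\rm F},\qquad \|D_k-P^\perp D_kQ^\perp\|_{\rm F},\qquad \big|\|M_k\|_{\rm F}^2-\|M_l\|_{\rm F}^2\big|,
$$
over all $k$ and all $l$ in the cell of $k$. Let $\mathsf{gap}$ be the minimum defect over all $P,Q$ and all partitions other than the partition into singletons.

The minimum is attained, so $\mathsf{gap}=0$ exactly when a cancelling partition exists. Here are three examples, stated up to scaling.

- *Two components.* The mixture is cancelling exactly when $p_1=p_2$ and $M_{1,2}=\bar M\pm D$ with $\bar M^\top D=0$ and $\bar MD^\top=0$. For orthonormal pairs $u_1,u_2$ and $v_1,v_2$, the balanced mixture $u_1v_1^\top\pm u_2v_2^\top$ is cancelling, while $u_1v_1^\top\pm u_1v_2^\top$ is not. The two are isometric as subsets of $\mathbb R^{n^2}$.
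- *Symmetry groups.* Let $H$ be a nontrivial finite group of $r\times r$ orthogonal matrices, and let $U,V$ have orthonormal columns. The uniform mixture on $\{UgV^\top:g\in H\}$ is cancelling, with a single cell. Indeed, the average $\Pi$ of $H$ is an orthogonal projection with $\Pi g=g\Pi=\Pi$.
- *Incoherent components.* The incoherence assumption of [CMPC21] gives $\mathsf{gap}\ge\gamma^2/5$ (Fact 3).

### 3.2 Theoretical guarantees

For a failure probability $\delta\in(0,1)$, put
$$
\Lambda=\Big(\frac{K(2+\sigma)}{\gamma\delta}\Big)^K .
$$

**Theorem 1 (Recovery).** There are universal constants $C_0>2C_1>0$ with the following property. Suppose that Assumption 1 holds, that $m\ge\Lambda^{C_0}$, and that Stage 1 is run with one of the following:

- Variant A, where $\mathsf{gap}\ge\gamma$ and $N\ge\Lambda^{C_0}nr$;
- Variant B, where $N\ge\Lambda^{C_0}(nr+n^2/t)$;
- Variant C, where $N\ge\Lambda^{C_0}nr$.

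Then with probability at least $1-\delta$, after relabeling,
$$
\|\widehat M_k-M_k\|_{\rm F}\le\Lambda^{C_1}\sqrt{nr/N},\qquad|\widehat p_k-p_k|\le\Lambda^{C_1}/\sqrt m\qquad\text{for all }k. \tag{5}
$$
If $\sigma=0$, then on the same event the error after $s$ iterations of Stage 3 is at most $2^{-s}$, for every $s$. With Variant A or B, the algorithm runs in polynomial time.

For fixed $K$ and comparable norms, [CMPC21] uses order $nr^3\kappa^4\log N$ samples, where $\kappa$ is the condition number. Its noisy error bound also contains a term that does not vanish with $N$. Its dependence on $K$, however, is polynomial.

### 3.3 Computational lower bounds

**Low-degree polynomials.** Fix a cancelling partition and suppose that $R\le n/2$. By (2), we can choose coordinates in which all $\bar M_k$ lie in the upper left $R\times R$ block and all $D_k$ lie in the lower right block of size $n'=n-R$. Put $s_k^2=\|D_k\|_{\rm F}^2+\sigma^2$, which is constant on cells. We allow unequal task sizes $t_1,\dots,t_m$ and compare two laws.

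- Under $\mathbb P$, the data follow (1) with each $D_k$ replaced by $OD_kO'^\top$. Here $O,O'$ are independent Haar orthogonal matrices of size $n'$, shared by all components.
- Under $\mathbb Q$, we have $y_{ji}=\langle A_{ji},\bar M_{k_j}\rangle+s_{k_j}g_{ji}$ with independent standard Gaussians $g_{ji}$.

**Theorem 2 (Low-degree lower bound).** Let $\sigma\ge0$, $\Theta^2=\sum_jt_j^2$ and $L\le c\min\{n,n^2/\Theta^2\}$. Let $f\in L^2(\mathbb Q)$ be a polynomial of degree at most $L$ in the design entries, whose coefficients are arbitrary functions of the responses. Then
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\,\frac{\Theta}{n}\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

For equal sizes, $\Theta^2=Nt$. So polynomials of degree $cn^{\varepsilon}$ have vanishing advantage when $N\le n^{2-\varepsilon}/t$ and $0<\varepsilon\le1$.

Learning is at least as hard as this test. Given estimates with error $\gamma/8$, let $X$ be the largest of their lower right blocks, normalized in Frobenius norm. On a new sample, $y^2(\langle A,X\rangle^2-1)$ has mean $2\sum_kp_k\langle X,OD_kO'^\top\rangle^2\ge\gamma^3/8$ under $\mathbb P$, and mean zero under $\mathbb Q$. For fixed $\gamma$ and $\sigma$, a constant number of new tasks then distinguishes the two laws.

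**Remark (Light and heavy tasks).** Fix $K,r,\gamma,\sigma$ and let $t_j\le n$. Suppose that $\sum_jt_j^2$ exceeds a large multiple of $n^2\log n$. Then some dyadic range $[t,2t)$ contains a large multiple of $n^2/t^2$ tasks, and Variant B applies to them. For cancelling mixtures, a task of size $t$ is therefore worth about $t^2$ single samples.

**Polynomial-time algorithms.** We use the standard conjecture on tensor PCA [RM14, WEM19].

**Conjecture 1.** Fix an integer $q\ge3$ and $\varepsilon>0$. Let $x$ be uniform on $\{\pm1\}^d$, and let $Z$ have i.i.d. standard Gaussian entries. No polynomial-time algorithm, given $d^{-q/4-\varepsilon}x^{\otimes q}+Z$, finds a unit vector $\widehat x$ with $|\langle\widehat x,x\rangle|\ge\sqrt d/2$ with probability bounded away from zero.

A fixed mixture is *randomly embedded* in dimension $n$ by padding it with zeros and multiplying on the left and right by independent Haar orthogonal matrices.

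**Theorem 3 (Reduction).** Fix a mixture with a cancelling partition, and fix $\varepsilon\in(0,1)$. Let $\sigma=n^\varepsilon$, $t=\lfloor n^\vartheta\rfloor$ and $N\le n^{2-\varepsilon}/t$. Suppose that either

- (a) $\vartheta=0$; or
- (b) $\vartheta\in[0,1)$ and every cell has at most two elements.

Under Conjecture 1, no polynomial-time algorithm recovers all components of the randomly embedded mixture to Frobenius error $\frac1{10}\max_k\|D_k\|_{\rm F}$ with probability at least $1/2$ for all large $n$. Part (a) uses only $q=4$.

At this noise level, Theorem 1 learns any fixed mixture without a cancelling partition from $n^{1+O(K\varepsilon)}$ samples. It learns any fixed mixture efficiently from $n^{2+O(K\varepsilon)}/t$ samples. The exponents therefore match as $\varepsilon\to0$.

## 4 Prior work

**Mixed low-rank estimation.** Our starting point is [CMPC21], and we keep its three-stage design. Yi and Caramanis [YC15] proved local convergence of regularized EM for the mixture $\pm M$. Our lower bounds explain why it is hard to initialize. Lyu and Xia [LX22] studied direct observations of $\pm M$ in Gaussian noise, giving a spectral algorithm and a low-degree bound. In rank one, their threshold corresponds to $mt^2\asymp n^2$.

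**Mixed linear regression and meta-learning.** Cao, Qi and Wang [CQW26] learn unstructured mixtures in time polynomial in $K$ and in the ambient dimension, which here is $n^2$. They also use the Gaussian weight that appears in $\mathsf{PCA}$. The model with light and heavy tasks is due to Kong et al. [KSS+20]. Stage 2 uses classical moment matrices [Lin89], and Stage 3 adapts alternating minimization [YCS16].

**Sparse mixtures.** The closest classification is by Arpino and Venkataramanan [AV23], who treat two sparse components. They prove a low-degree bound in the balanced symmetric case, extend it to partial symmetry, and give a thresholding algorithm outside a slightly larger regime. Fan et al. [FLWY18] gave earlier statistical query bounds. To our knowledge, no classification for general $K$ was known under either sparsity or low rank.

**Average-case reductions.** Brennan and Bresler [BB20] generate symmetric mixed regression data by adding a negatively spiked Gaussian to a Gaussian mixture. We borrow this idea. Their negative spike comes from inverting a Wishart matrix, which requires far more samples than dimensions. We need the opposite regime, which Lemma 3 supplies. Lemma 4 removes the need for symmetry. Other reductions among spiked models appear in [BH25, BH26].

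**Multi-index models.** Finding new directions by conditioning on known ones is the principle behind leap complexity [ABM23, DLB25]. Those results concern sample sizes at least as large as the ambient dimension. Our proof of Theorem 2 follows the low-degree method [KWB19], in the conditional form used in [DPLB24].

## 5 Analysis

We first work under the assumptions of Theorem 1. Write $a\preceq b$ if $a\le\Lambda^Cb$ for a universal $C$ that does not depend on $C_0$. A statement holds *typically* if it fails with probability at most $\delta/(10K)$, given the earlier batches. By Markov's inequality, $\mathbb E|X|\preceq b$ implies that typically $|X|\preceq b$.

Let $q_k$ be the frequency of label $k$ in the current batch. Typically
$$
\max_k|q_k-p_k|\preceq m^{-1/2},\qquad\text{and hence}\qquad q_k\ge\gamma/2. \tag{6}
$$
We condition on labels satisfying (6). The samples of the batch are then independent. The next five results are proved in Appendix A.

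**The subroutines.**

**Lemma 1.** Let $\mathcal W=\mathsf{PCA}(\mathcal T)$. Typically $\|(\Pi_{\mathcal T}-\Pi_{\mathcal W})M_k\|_{\rm F}^2\preceq\sqrt{\dim(\mathcal T)/N}$ for all $k$.

**Lemma 2.** Let $\dim\mathcal W\le K$. In $\mathsf{Probe}(\mathcal W)$, typically
$$
|z_k-z_l|\ge c\delta K^{-4}\,\mathsf{dist}_{\mathcal W}(k,l)\qquad\text{for all }k,l, \tag{7}
$$
and typically, for all $a$,
$$
\Big|\widehat\mu_a-\sum_kq_kz_k^a\Big|\preceq N^{-1/2},\qquad
\Big\|\widehat G_a-\sum_kq_kz_k^aM_k\Big\|_{\rm F}\preceq\sqrt{nr/N}. \tag{8}
$$

**The three stages.**

**Proposition 1.** On the typical events of Stage 1, its output satisfies $\mathsf{dist}_{\mathcal W}(k,l)\ge\gamma/(4K)$ for all $k\neq l$.

**Proposition 2.** For such a space $\mathcal W$, the bounds (6)–(8) imply (5).

**Proposition 3.** Let $\sigma=0$. Typically, the following holds simultaneously for all $X_1,\dots,X_K$ of rank at most $r$. If $e=\max_k\|X_k-M_k\|_{\rm F}\le c(\gamma/K)^9$, then one step of (4) has error at most $e/2$.

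**Proof of Theorem 1.** Fewer than $10K$ typical events are used, so all of them hold with probability at least $1-\delta$. Propositions 1 and 2 give (5). For large $C_0$, this error is within the radius of Proposition 3, which then applies to every iteration. ∎

**Tools for the reduction.** The first tool generates Gaussians with reduced variance in an unknown direction.

**Lemma 3.** Let $w\in\{\pm\nu^{-1/2}\}^\nu$ with $\nu\ge2$. Let $W=\lambda ww^\top+Z$, where $Z$ has i.i.d. standard Gaussian entries. Suppose that $N\le\nu$ and $0\le\theta\le\min\{1/2,\lambda/(9\sqrt\nu)\}$. From $W,\lambda,\theta$ one can generate in polynomial time $N$ vectors whose joint law is within $e^{-\nu/2}$ in total variation of $\mathcal N(0,I-\theta ww^\top)^{\otimes N}$.

The second lets hidden signs imitate an arbitrary centered mixture. A *quadruple law* is the uniform distribution on four vectors that sum to zero, with repetitions allowed.

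**Lemma 4.** Fix a dimension and an integer $J\ge2$. There is a finite list of quadruple laws with the following property. If a centered distribution has moments up to order $J$ sufficiently close to those of the standard Gaussian, then some mixture of the listed laws has exactly these moments. The mixture weights are affine functions of the moments.

These lemmas and Theorems 2 and 3 are proved in Appendix B.

## 6 Discussion

For fixed $K$, cancelling partitions are the only obstacle to efficient learning from $O(nr)$ Gaussian measurements. Tasks of size $t$ reduce the cost of this obstacle from $n^2$ to $n^2/t$.

Three questions remain. The first is the best dependence on $K$ and $\mathsf{gap}$. The second is whether the reduction extends to large tasks with arbitrary cells. The third is whether it extends to bounded noise. In the last two settings our evidence is Theorem 2 alone, and low-degree bounds do not rule out lattice methods for noiseless problems [ZSWB22].

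## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

For a sample with label $k$, Gaussian integration by parts gives $\mathbb E[\psi(y)(A\otimes A-\mathcal I)]=\mathbb E[\psi''(y)]\,M_k\otimes M_k$. With $\psi(y)=e^{-y^2/2}$, this yields
$$
\mathcal H:=\mathbb E\widehat{\mathcal H}=\sum_kq_k\omega_k\,M_k\otimes M_k,\qquad \omega_k=(1+\|M_k\|_{\rm F}^2+\sigma^2)^{-3/2}\ge(2+\sigma)^{-3}.
$$
We may assume that $1\le\dim\mathcal T\le\Lambda^{-C}N$, since otherwise the claim is trivial. Apply Lemma 5 to the term $A\otimes A$, and Chebyshev's inequality to the coefficient of $\mathcal I$. Typically, the compression of $\widehat{\mathcal H}-\mathcal H$ to $\mathcal T$ has norm $\eta\preceq\sqrt{\dim(\mathcal T)/N}$. Fact 2 gives $q_k\omega_k\|(\Pi_{\mathcal T}-\Pi_{\mathcal W})M_k\|_{\rm F}^2\le2\eta$. ∎

### A.2 Proof of Lemma 2

We have
$$
z_k-z_l=\|M_k\|_{\rm F}^2-\|M_l\|_{\rm F}^2-2\langle\Pi_{\mathcal W}(M_k-M_l),B\rangle .
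$$
Let $\Delta=\mathsf{dist}_{\mathcal W}(k,l)$. If $\|\Pi_{\mathcal W}(M_k-M_l)\|_{\rm F}\le\Delta/5$, then $|z_k-z_l|\ge2\Delta/5$. Otherwise, use that each one-dimensional marginal of $B$ in $\mathcal W$ has density at most $C\sqrt K$. This gives $\Pr(|z_k-z_l|<u\Delta)\le C\sqrt K\,u$. A union bound proves (7).

Now fix $B$. A residual with label $k$ is $\mathcal N(0,z_k)$, so
$$
\mathbb E\varrho^{2a}=(2a-1)!!\,z_k^a,\qquad \mathbb E[\varrho^{2a+1}A]=(2a+1)!!\,z_k^a(M_k-B).
$$
Since $z_k\le4+\sigma^2$, all moments of $\varrho$ up to order $8K$ are $\preceq1$. This proves the first bound in (8).

Let $\mathcal S'=\operatorname{span}\{B,M_1,\dots,M_K\}$. Before truncation, split the error of $\widehat G_a$ as $E_1+E_2$ with $E_1\in\mathcal S'$ and $E_2\perp\mathcal S'$. Since $\dim\mathcal S'\le K+1$, a variance calculation gives $\mathbb E\|E_1\|_{\rm F}^2\preceq1/N$.

The projections of the designs onto $\mathcal S'^\perp$ are independent of the residuals. Given the residuals, $E_2$ is therefore distributed as $\tau\,\Pi_{\mathcal S'^\perp}G$, where $G$ is standard Gaussian and $\mathbb E\tau^2\preceq1/N$. As $\mathbb E\|\Pi_{\mathcal S'^\perp}G\|\le2\sqrt n+\sqrt{K+1}$, we get $\mathbb E\|E_2\|\preceq\sqrt{n/N}$.

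The target has rank at most $R$. By Fact 1, the final error is at most $2\|E_1\|_{\rm F}+2\sqrt{2R}\,\|E_2\|$. ∎

### A.3 Proof of Proposition 1

**Variant A.** Put $\epsilon=\gamma/(2K)$. Let $\mathcal P_\ell$ be the partition into connected components of the graph that joins $k,l$ when $\mathsf{dist}_{\mathcal T_\ell}(k,l)\le\epsilon$. The spaces $\mathcal T_\ell$ increase, so $\mathcal P_{\ell+1}$ refines $\mathcal P_\ell$. Also $\dim\mathcal T_\ell\le2K^3nr$. By Lemma 1, the space $\mathcal W_\ell=\mathsf{PCA}(\mathcal T_\ell)$ satisfies
$$
\mathsf{dist}_{\mathcal W_\ell}\ge\mathsf{dist}_{\mathcal T_\ell}-\epsilon/2. \tag{9}
$$

*Step 1: round $\ell$ captures the cell means.* By (7) and (9), values $z_k$ from different cells of $\mathcal P_\ell$ differ by at least $c\delta\gamma/K^5$. For a cell $\mathcal C$, Lemma 6 gives coefficients $f_a$ with $\sum_a|f_a|\preceq1$ and $\sum_{a<K}f_az_k^a=\mathbf 1\{k\in\mathcal C\}$. By (6) and (8),
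$$
\Big\|\sum_{k\in\mathcal C}p_kM_k-\sum_af_a\widehat G_a\Big\|_{\rm F}\preceq\sqrt{nr/N}+m^{-1/2}.
$$
Each $\widehat G_a$ equals $P_{\ell+1}\widehat G_aQ_{\ell+1}$. For large $C_0$, the means of $\mathcal P_\ell$ therefore obey
$$
\|\bar M_k-P_{\ell+1}\bar M_kQ_{\ell+1}\|_{\rm F}\le\gamma/2. \tag{10}
$$

*Step 2: some cell splits.* Suppose that $\mathcal P_{\ell+1}=\mathcal P_\ell$. By the triangle inequality, any $k,l$ in one cell satisfy $\mathsf{dist}_{\mathcal T_{\ell+1}}(k,l)\le K\epsilon=\gamma/2$. So their squared norms differ by at most $\gamma/2$. Since $D_k$ is an average of the matrices $M_k-M_l$ over the cell,
$$
\|D_k-P_{\ell+1}^\perp D_kQ_{\ell+1}^\perp\|_{\rm F}=\|\Pi_{\mathcal T_{\ell+1}}D_k\|_{\rm F}\le\gamma/2 .
$$
Together with (10), this shows that $\mathcal P_\ell$ has defect at most $\gamma/2<\mathsf{gap}$. Hence $\mathcal P_\ell$ consists of singletons.

Each round thus increases the number of cells until there are $K$. So $\mathcal P_{K-1}$ consists of singletons, and (9) gives the claim.

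**Variant B.** We have $mt^2\ge\Lambda^{C_0}n^2$. If $m\ge n^2$, then $(N/n^2)^2\ge\Lambda^{C_0}$, and Lemma 1 gives the claim. Assume now that $m<n^2$, so that $t^2\ge\Lambda^{C_0}$.

For label $k$, we have $\mathbb E[\operatorname{sgn}(y)A]=\lambda_kM_k$ with $\lambda_k=\sqrt{2/\pi}\,(\|M_k\|_{\rm F}^2+\sigma^2)^{-1/2}$. If $M_k=0$ and $\sigma=0$, take $\lambda_k=1$. Then $1/\lambda_k\preceq1$ and $\|\lambda_kM_k\|_{\rm F}\le1$.

Let $\mathcal S=\operatorname{span}\{M_k\}$. Stack the vectorized $Z_j$ as the rows of
$$
Z=F+E+G/\sqrt{t'm_0}.
$$
Here $F$ has rows $\lambda_{k_j}M_{k_j}/\sqrt{m_0}$, so $\|F\|\le1$. The rows of $E$ lie in $\mathcal S$, are independent and centered, and have second moment at most $K/(t'm_0)$. The rows of $G$ are independent standard Gaussians in $\mathcal S^\perp$.

Orthogonality gives $ZZ^\top=(F+E)(F+E)^\top+GG^\top/(t'm_0)$. Since $m_0<n^2$, the standard Wishart bound [Ver18, Theorem 4.6.1] gives $\mathbb E\|GG^\top-\dim(\mathcal S^\perp)I\|\le Cn\sqrt{m_0}$. So typically, for a scalar $\chi$,
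$$
\eta:=\|ZZ^\top-\chi I-FF^\top\|\preceq t^{-1/2}+\frac n{t\sqrt m}\le2\Lambda^{-C_0/4}.
$$
Let $\Pi$ project onto $\operatorname{span}\{v_b\}$. Fact 2 gives $\|(I-\Pi)F\|^2\le2\eta$.

The matrix $Z'$ has the same decomposition, with the same $F$, and it is independent of $v_b$ given the labels. Thus $\sum_jv_{bj}Z'_j-F^\top v_b$ is a term in $\mathcal S$ of second moment at most $K/(t'm_0)$, plus a Gaussian in $\mathcal S^\perp$ of variance $1/(t'm_0)$ per direction. As in A.2, the truncated matrices are typically within $\preceq\sqrt{nr/N}$ of $F^\top v_b$.

The orthogonal projection $\mathcal R(X)=X-PXQ$ annihilates these truncated matrices. Therefore
$$
\sqrt{q_k}\,\lambda_k\|\mathcal R(M_k)\|_{\rm F}\le\|F\mathcal R\|\le\sqrt{2\eta}+\sum_b\|\mathcal R(F^\top v_b)\|_{\rm F}\preceq\Lambda^{-C_0/8}.
$$
For large $C_0$, every $M_k$ is within $\gamma/8$ of $\mathcal T(P,Q)$. This space has dimension at most $2K^2nr$. By Lemma 1, every $M_k$ is within $\gamma/4$ of $\mathcal W$, which gives the claim.

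**Variant C.** Every feasible space has an orthonormal basis of at most $K$ matrices of rank at most $R$. As in A.1, Lemma 5 shows that typically $|\operatorname{tr}\Pi_{\mathcal W}(\widehat{\mathcal H}-\mathcal H)|\preceq\sqrt{nr/N}$ for all feasible spaces. Since $\mathcal S$ is feasible, the output satisfies
$$
\sum_kq_k\omega_k\|M_k-\Pi_{\mathcal W}M_k\|_{\rm F}^2=\operatorname{tr}(\Pi_{\mathcal S}\mathcal H)-\operatorname{tr}(\Pi_{\mathcal W}\mathcal H)\preceq\sqrt{nr/N}.
$$
Again every $M_k$ is within $\gamma/4$ of $\mathcal W$. ∎

### A.4 Proof of Proposition 2

By (7), the $z_k$ are separated by $c\delta\gamma/K^5$. Let $V=[z_k^a]_{a,k}$ be their Vandermonde matrix. Lemma 6, applied to singletons, gives $\|V^{-1}\|\preceq1$. Also $\|V\|\preceq1$.

By (8), the matrices $\widehat H_0,\widehat H_1$ are within $\preceq N^{-1/2}$ of
$$
H_0=V\operatorname{diag}(q_k)V^\top,\qquad H_1=V\operatorname{diag}(q_kz_k)V^\top .
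$$
The matrix $H_0^{-1/2}V\operatorname{diag}(\sqrt{q_k})$ is orthogonal, so $H_0^{-1/2}H_1H_0^{-1/2}$ has eigenvalues $z_k$. We have $\|H_0^{-1}\|\preceq1$, and the inverse square root is $\lambda^{-3/2}$-Lipschitz on symmetric matrices with eigenvalues at least $\lambda$. Weyl's inequality now gives $|\widehat z_k-z_k|\preceq N^{-1/2}$ after relabeling.

The Vandermonde matrix of the $\widehat z_k$ thus has an inverse within $\preceq N^{-1/2}$ of $V^{-1}$. Solving (3) gives
$$
|\widehat p_k-q_k|\preceq N^{-1/2},\qquad\|\widehat p_kX_k-q_kM_k\|_{\rm F}\preceq\sqrt{nr/N}.
$$
Divide by $\widehat p_k\ge\gamma/4$, and apply Fact 1 and (6). ∎

### A.5 Proof of Proposition 3

Let $\Omega_k$ be the set of samples with label $k$. Put $\beta=\gamma/(64K)$, $\alpha=c'\beta^4$ and $\tau=\alpha\gamma/(4K^2)$, where $c'$ is a small constant. There are at most $e^{2\sqrt\alpha N_0}$ sets of size at most $\alpha N_0$. Lemma 5 and a union bound show that typically
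$$
\Big|\sum_{i\in S}\langle A_i,X\rangle\langle A_i,X'\rangle-|S|\langle X,X'\rangle\Big|\le\beta N_0\|X\|_{\rm F}\|X'\|_{\rm F} \tag{11}
$$
for all $X,X'$ of rank at most $2r$. Here $S$ is any such small set, any $\Omega_k$, or the whole batch.

Each sample satisfies $\min_{k\ne l}|\langle A_i,M_k-M_l\rangle|\le\tau$ with probability at most $\alpha/4$. Typically, at most $\alpha N_0/2$ samples do so.

Put $\Delta_k=X_k-M_k$ and $u_i=\max_l|\langle A_i,\Delta_l\rangle|$. If $i\in\Omega_l$ is assigned to $k\ne l$, then $|\langle A_i,M_l-M_k\rangle|\le2u_i$. By (11), $\sum_iu_i^2\le2KN_0e^2$. So at most $8KN_0e^2/\tau^2\le\alpha N_0/2$ samples have $2u_i>\tau$. The set $S$ of misassigned samples therefore has size at most $\alpha N_0$, and $|\widehat\Omega_k|\ge\gamma N_0/4$.

The residual $y_i-\langle A_i,X_k\rangle$ equals $-\langle A_i,\Delta_k\rangle$ on $\Omega_k$. On $\widehat\Omega_k$ its absolute value is at most $u_i$, by the assignment rule. For $X'$ of unit norm and rank at most $2r$, (11) and Cauchy–Schwarz give
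$$
\Big|\sum_{i\in\widehat\Omega_k}(y_i-\langle A_i,X_k\rangle)\langle A_i,X'\rangle+|\widehat\Omega_k|\langle\Delta_k,X'\rangle\Big|
\le(\beta+\alpha)N_0e+\sum_{i\in S}u_i|\langle A_i,X'\rangle|\le4\sqrt K\beta N_0e .
$$
By Fact 1, the new error is at most $32\sqrt K\beta e/\gamma\le e/2$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 2

**Step 1: conditioning.** Let $a_{ji}$ be the lower right block of $A_{ji}$. Put
$$
g_{ji}=(y_{ji}-\langle A_{ji},\bar M_{k_j}\rangle)/s_{k_j},\qquad\beta_k=OD_kO'^\top/s_k .
$$
If $s_k=0$, take $\beta_k=0$ and let $g_{ji}$ be an independent standard Gaussian. Let $\Xi$ consist of the cells of the labels, all $g_{ji}$, and all design entries outside the blocks $a_{ji}$.

The variable $\Xi$ determines the responses, and it has the same law under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$ it is independent of the rotations and labels, given the cells. Under $\mathbb Q$ it is independent of the $a_{ji}$.

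Expand $f=\sum_{|\alpha|\le L}f_\alpha(\Xi)h_\alpha(a)$ in orthonormal Hermite polynomials. Then $\sum_{\alpha\ne0}\mathbb Ef_\alpha^2\le\operatorname{Var}_{\mathbb Q}f$. Cauchy–Schwarz gives
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{b=1}^LV_b,\qquad V_b=\sum_{|\alpha|=b}\mathbb E\big(\mathbb E_{\mathbb P}[h_\alpha(a)\mid\Xi]\big)^2 .
$$

**Step 2: a generating function.** Fix the rotations and a label $k$. One pair $(a,g)$ is then jointly Gaussian, with standard marginals and cross-covariance $\beta=\beta_k$. Hence
$$
\mathbb E\big[e^{\langle u,a\rangle-\|u\|_{\rm F}^2/2}\mid g\big]=e^{g\langle u,\beta\rangle-\langle u,\beta\rangle^2/2}.
$$
Comparing coefficients gives $\mathbb E[h_\alpha(a)\mid g]=\sqrt{|\alpha|!/\alpha!}\,\beta^\alpha h_{|\alpha|}(g)$. Moreover, $\sum_{|\alpha|=b}(b!/\alpha!)\beta^\alpha\widetilde\beta^\alpha=\langle\beta,\widetilde\beta\rangle^b$.

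Write the square in $V_b$ using two copies of the rotations and labels that are independent given the cells. Each sample contributes a geometric series, so
$$
V_b=\mathbb E\,[z^b]\prod_{j=1}^m\mathbb E_{k,l}(1-z\rho_{kl})^{-t_j},\qquad\rho_{kl}=\langle\beta_k,\widetilde\beta_l\rangle .
$$
Here $[z^b]$ extracts a coefficient, and the outer expectation is over the two copies of the rotations. The index $k$ has law $p$, and $l$ has law $p$ conditioned on the cell of $k$.

The $D_l$ average to zero on each cell, so $\mathbb E_{k,l}\rho_{kl}=0$. By Jensen's inequality, $\prod_j\mathbb E_{k,l}|\rho_{kl}|^{b_j}\le\mathbb E_{k,l}|\rho_{kl}|^b$ whenever $\sum_jb_j=b$. Thus $V_1=0$ and
$$
V_b\le\max_{k,l}\mathbb E|\rho_{kl}|^b\cdot[z^b]\prod_j\big((1-z)^{-t_j}-t_jz\big). \tag{12}
$$

**Step 3: the overlap.** The variable $\rho_{kl}$ has the law of $\langle S,OS'O'^\top\rangle$ for fixed $S,S'$ of Frobenius norm at most one. A standard Gaussian $n'\times n'$ matrix factors as $G=O(G^\top G)^{1/2}$ with independent factors, and $\mathbb E(G^\top G)^{1/2}=\chi I$. The eigenvalues of $G^\top G$ have mean $n'$ and mean square at most $3n'^2$. Hölder's inequality therefore gives $\chi^2\ge n'/3\ge n/6$.

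Since $\mathbb E[G\mid O]=\chi O$, Jensen's inequality and Gaussian hypercontractivity give, for $b\ge2$,
$$
\|\rho_{kl}\|_{L^b}\le\chi^{-2}\|\langle S,GS'G'^\top\rangle\|_{L^b}\le6b/n .
$$

**Step 4: summation.** For $0\le z\le1/2$, we have $(1-z)^{-t}\le e^{tz+tz^2}$. The inequality $e^u\le u+e^{u^2}$ then gives $(1-z)^{-t}-tz\le e^{4t^2z^2}$. The series in (12) has nonnegative coefficients, so its $b$th coefficient is at most $z^{-b}e^{4\Theta^2z^2}$. Taking $z=\min\{1/2,\sqrt b/\Theta\}$ yields
$$
V_b\le u_b^b,\qquad u_b=C\max\{b,\sqrt b\,\Theta\}/n .
$$
For $b\le L$, we have $u_b\le1/2$ and $u_b\le Cb\Theta/n$. Hence $\sum_{b=2}^LV_b\le\sum_{b\ge2}(Cb\Theta/n)^22^{2-b}\le C'\Theta^2/n^2$. ∎

### B.2 Proof of Lemma 3

Put $c_j=\theta/(1-\theta(j-1)/\nu)\le2\theta$. For $x\sim\mathcal N(0,I-\theta ww^\top)$, Gaussian conditioning gives
$$
x_j\mid x_{<j}\ \sim\ \mathcal N\big(-c_jw_j\langle w_{<j},x_{<j}\rangle,\ 1-c_j/\nu\big). \tag{13}
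$$
The coefficients $c_j$ are known because all entries of $w$ have the same magnitude.

We build $X\in\mathbb R^{N\times\nu}$ one column at a time. If $\|X_{<j}\|>3\sqrt\nu$, abort. Otherwise set
$$
X_j=-\frac{c_j}\lambda X_{<j}W_{<j,j}+\xi_j,\qquad
\xi_j\sim\mathcal N\Big(0,\ \big(1-\tfrac{c_j}\nu\big)I_N-\frac{c_j^2}{\lambda^2}X_{<j}X_{<j}^\top\Big).
$$
The covariance is positive semidefinite, since $1-c_j/\nu\ge1/2$ and $9\nu c_j^2/\lambda^2\le4/9$.

We have $W_{<j,j}=\lambda w_jw_{<j}+Z_{<j,j}$, and this column of $Z$ has not been used before. So, given $X_{<j}$,
$$
X_j\sim\mathcal N\big(-c_jw_jX_{<j}w_{<j},\ (1-c_j/\nu)I_N\big).
$$
This is (13) for $N$ independent rows. The construction can therefore be coupled to the target until it aborts. Under the target, $\Pr(\|X\|>3\sqrt\nu)\le e^{-\nu/2}$ by the Gaussian operator norm bound. ∎

### B.3 Proof of Lemma 4

Represent a centered law by its vector of moments of orders $2,\dots,J$. We claim that the standard Gaussian lies in the interior of the convex hull of the quadruple laws.

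If not, separation gives a nonzero polynomial $f$, with terms of degrees $2,\dots,J$ only, whose mean under every quadruple law is at least its Gaussian mean. The quadruples $(z,z,-z,-z)$ show that the even part of $f$ is everywhere at least its Gaussian mean. That part is therefore constant, and hence zero.

So $f$ is odd. The quadruples $(2z,-z,-z,0)$ give $f(2z)-2f(z)\ge0$. The left side is odd, so it vanishes identically. This forces $f$ to be linear, a contradiction.

Now choose a simplex inside the convex hull that contains the Gaussian point in its interior. Each vertex is a finite mixture of quadruple laws. Barycentric coordinates supply the weights. ∎

### B.4 Proof of Theorem 3

In this proof, constants may depend on the mixture, $\varepsilon$ and $\vartheta$. Choose an integer $a\ge1$ and an even integer $b\ge2$ with
$$
2-2\vartheta-\varepsilon<b/a\le2-2\vartheta .
$$
In case (a), take $a=1$ and $b=2$. The input is $d^{-a-\varepsilon/4}x^{\otimes4a}+Z$.

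Put $h=d^a$ and $n=R(h+1)$. Let $w=x^{\otimes2a}/h$, viewed as an $h\times h$ matrix of rank one and unit norm. For large $d$, we have $N\le h^2$ and $m\le d^{\,b-c}$. We condition on an $x$ whose average $\bar x$ satisfies $|\bar x|\le d^{-1/2}\log d$. This event has probability $1-o(1)$.

**Step 1: two sources of samples.** Append independent Gaussian tensors to the input, and mix them by an orthogonal matrix with constant first column. This produces any fixed number of independent copies, with the signal reduced by a constant factor. Each copy can be used in one of two ways.

- *Negative samples.* Flatten it to an $h^2\times h^2$ matrix. Lemma 3 applies with $\nu=h^2$ and $\lambda/\sqrt\nu\ge cn^{-\varepsilon/4}$. For any $\theta\le2n^{-\varepsilon}$, we obtain $N$ independent draws from $\mathcal N(0,\mathcal I-\theta\,w\otimes w)$, up to total variation $o(1)$.
- *Slices.* Contract $a-b/2$ pairs of indices, each time summing over the diagonal and dividing by $\sqrt d$. The noise stays standard, and each contraction multiplies the signal by $\sqrt d$. We obtain independent $h\times h$ matrices
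$$
Y_I=\kappa\,x_I\,w+Z_I,\qquad I\in[d]^b,\quad x_I=x_{I_1}\cdots x_{I_b},
$$
where $\kappa\asymp d^{a/2-b/4-\varepsilon/4}\ge c\sqrt t\,n^{-\varepsilon/4}$ is known.

We will draw slices without replacement. By [DF80, Theorem 4], $m$ draws with and without replacement from an urn of $u$ balls in $s$ colors differ by at most $sm/u$ in total variation.

**Step 2: the target.** By (2), the mixture can be written as $\bar S_k\oplus S_k$, where $\bar S_k,S_k\in\mathbb R^{R\times R}$ represent $\bar M_k,D_k$. Replace each entry of $S_k$ by that entry times $w$. Since $w$ has rank one and unit norm, the resulting $n\times n$ mixture equals the padded one up to left and right rotations.

For each task, draw its cell, standard Gaussians $g_1,\dots,g_t$, and all design entries outside the lower right $Rh\times Rh$ block. Set $y_i=\langle A_i,\bar M_k\rangle+s_kg_i$, which depends on $k$ only through its cell. With probability $1-o(1)$, all $|g_i|\le\log n$.

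The remaining block of $A_i$ consists of $R^2$ sub-blocks of size $h\times h$. Let its *core* be the $R\times R$ matrix of their inner products with $w$. Given the label $k$ and the $g_i$, the cores must be independent with laws
$$
\mathcal N\big(g_iS_k/s_k,\ \mathcal I-S_k\otimes S_k/s_k^2\big). \tag{14}
$$
The components of the sub-blocks orthogonal to $w$ must be independent standard Gaussians. We must generate this law, averaged over $k$ in the chosen cell, without knowing $w$.

**Step 3: case (a).** Put $\tau=n^{-\varepsilon/2}$ and $J=\lceil6/\varepsilon\rceil$. The average of (14) is the law of $\tau\eta^\star+\sqrt{1-\tau^2}\,G$. Here $G$ is standard Gaussian, and $\eta^\star$ is an independent draw from the mixture over the cell of
$$
\mathcal N\big(gS_k/(\tau s_k),\ \mathcal I-S_k\otimes S_k/(\tau s_k)^2\big).
$$
The variable $\eta^\star$ is centered, because the $S_k$ average to zero and $s_k$ is constant on the cell. Since $\tau s_k\ge n^{\varepsilon/2}$, its moments up to order $J+1$ converge to the Gaussian ones, uniformly over $|g|\le\log n$.

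Lemma 4 gives a bounded variable $\eta$, a mixture of quadruple laws, with the same moments up to order $J$. Taylor expand the density of $\sqrt{1-\tau^2}\,G$ in the shift, with remainder measured in $L^1$. This shows that replacing $\eta^\star$ by $\eta$ costs $O(\tau^{J+1})=O(n^{-3})$ in total variation per task.

To realize $\eta$, first draw a quadruple according to the mixture weights. Index its points by the four sign vectors $\chi\in\{\pm1\}^3$ with $\chi_1\chi_2\chi_3=1$. The characters of this group are $1,\chi_1,\chi_2,\chi_3$, and the points sum to zero. So they have the form
$$
\eta(\chi)=\chi_1F_1+\chi_2F_2+\chi_3F_3
$$
with known bounded matrices $F_e$.

Next draw an unused pair $(i,j)\in\mathbb Z_d^2$ uniformly. For each sub-block, use three copies reserved for it, and take their slices $Y^{(1)},Y^{(2)},Y^{(3)}$ at the indices $(i,j)$, $(j,i+j)$ and $(i,i+j)$. No slice is used twice. The hidden sign vector is
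$$
\chi=(x_ix_j,\ x_jx_{i+j},\ x_ix_{i+j}).
$$
Each coordinate has mean $\bar x^2$ over all pairs, so the four patterns have frequencies $\frac14+O(\bar x^2)$. By the urn bound and Pinsker's inequality, the $m$ patterns are within $O(m/d^2+\sqrt m\,\bar x^2)=o(1)$ of being independent and uniform.

For sub-block $(u,v)$, form $(\tau/\kappa)\sum_e(F_e)_{uv}Y^{(e)}$. This equals $\tau\eta(\chi)_{uv}\,w$ plus isotropic Gaussian noise of known variance $O(\tau^2/\kappa^2)=o(1)$. Add fresh noise to raise that variance to $1/2$. Then add $2^{-1/2}$ times an unused negative sample with $\theta=2\tau^2$. Given $\chi$, the sub-blocks are independent with laws
$$
\mathcal N\big(\tau\eta(\chi)_{uv}\,w,\ \mathcal I-\tau^2w\otimes w\big).
$$
Their core is $\tau\eta+\sqrt{1-\tau^2}\,G$, as required.

**Step 4: case (b).** For a singleton cell, $S_k=0$ and the block is standard Gaussian. In a two-element cell, the deviations have equal norms and weighted sum zero. They are therefore $\pm S$, with equal weights.

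Put $\theta=\|S\|_{\rm F}^2/s_k^2=O(n^{-2\varepsilon})$. After a known rotation across the $R^2$ sub-blocks, all but one of them are standard Gaussian. The remaining one must have law
$$
\mathcal N\big(\chi\sqrt\theta\,g_iw,\ \mathcal I-\theta\,w\otimes w\big),\qquad1\le i\le t,
$$
independently over $i$ given a uniform sign $\chi$ shared by the task.

Draw an unused slice $Y_I$ uniformly. The signs $x_I$ have mean $\bar x^b$. Those of the $m$ tasks are thus within $O(m/d^b+\sqrt m\,|\bar x|^b)=o(1)$ of being independent and uniform.

The matrices $\sqrt\theta\,g_iY_I/\kappa$ have the required means. In each entry, their noise has covariance $\theta gg^\top/\kappa^2$ across $i$. This known matrix has norm $O(n^{-3\varepsilon/2}\log^2n)$. Add fresh noise to raise it to $I_t/2$. Then add $2^{-1/2}$ times unused negative samples with parameter $2\theta$, taken from a copy reserved for this cell. This gives the required law.

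**Step 5: recovering $x$.** Rotate all designs by one pair of Haar matrices. The data are now within $o(1)$ in total variation of samples from the randomly embedded mixture. Run the supposed learner and undo the rotations.

Fix $k$ maximizing $\|S_k\|_{\rm F}$, and pick one of the $K$ outputs at random. Sum its lower right sub-blocks with coefficients $(S_k)_{uv}/\|S_k\|_{\rm F}^2$. With probability at least $1/(2K)-o(1)$, the result is within $0.1$ of $w$ in Frobenius norm.

Reshape the result as a $d\times d^{2a-1}$ matrix. Its largest singular value is at least $0.9$. Its leading left singular vector $\widehat x$ therefore satisfies $|\langle\widehat x,x\rangle|\ge0.8\sqrt d$. This contradicts Conjecture 1 with $q=4a$. ∎

## Appendix C. Technical lemmas

**Lemma 5.** Let $(\psi_i,A_i)$ be at most $N_0$ independent pairs, with $|\psi_i|\le1$ and $A_i$ standard Gaussian. Let $\mathcal X$ be either the unit sphere of a space of dimension at most $d$, or the set of matrices of unit Frobenius norm and rank at most $d/n$. Put $\mathcal E=\sum_i(\psi_iA_i\otimes A_i-\mathbb E[\psi_iA_i\otimes A_i])$. For $0<\beta\le1$,
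$$
\Pr\Big(\sup_{X,X'\in\mathcal X}|\langle X,\mathcal EX'\rangle|>\beta N_0\Big)\le2e^{Cd-c\beta^2N_0}.
$$

*Proof.* The set $\mathcal X$ has a $1/8$-net of size $e^{Cd}$. For the low-rank case, see [CP11, Lemma 3.1]. The difference between a point and its nearest net point is a sum of two multiples of elements of $\mathcal X$, each of norm at most $1/8$. So the supremum is at most twice the maximum over pairs of net points. For each pair, the summands have bounded subexponential norm. Apply Bernstein's inequality and a union bound. ∎

**Lemma 6.** Let $z_1,\dots,z_K\in[0,Z]$ and $0<\Delta\le1$. Suppose that $|z_k-z_l|\ge\Delta$ whenever $k\in\mathcal C$ and $l\notin\mathcal C$. Then some real polynomial $f$ of degree less than $K$ satisfies $f(z_k)=\mathbf 1\{k\in\mathcal C\}$ and has coefficients of total absolute value at most $K^2(2(1+Z)/\Delta)^{K-1}$.

*Proof.* Apply Newton interpolation, with repeated nodes allowed, to the function that equals one near the nodes in $\mathcal C$ and zero near the others. Its $j$th divided difference is $\frac1{2\pi i}\oint\prod_{k\le j}(z-z_k)^{-1}dz$. The contour bounds the union of the discs of radius $\Delta/2$ about the nodes in $\mathcal C$. It has length at most $\pi K\Delta$, and its distance from every node is at least $\Delta/2$. So the divided difference is at most $K(2/\Delta)^{j-1}$ in absolute value. It multiplies $\prod_{k<j}(z-z_k)$, whose coefficients have total absolute value at most $(1+Z)^{j-1}$. ∎

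**Fact 1.** If $\operatorname{rank}M\le s$, then
$$
\|\mathsf{SVD}_s(M+E)-M\|_{\rm F}\le2\sup\{\langle E,X\rangle:\operatorname{rank}X\le2s,\ \|X\|_{\rm F}=1\}.
$$

*Proof.* The error $\Delta$ has rank at most $2s$ and satisfies $\|\Delta-E\|_{\rm F}\le\|E\|_{\rm F}$. Hence $\|\Delta\|_{\rm F}^2\le2\langle E,\Delta\rangle$. ∎

**Fact 2.** Let $H$ be positive semidefinite of rank at most $K$, and let $\widehat H$ be symmetric with $\|\widehat H-H\|\le\eta$. Every unit vector $v$ orthogonal to the $K$ leading eigenvectors of $\widehat H$ satisfies $v^\top Hv\le2\eta$.

*Proof.* Weyl's inequality gives $v^\top\widehat Hv\le\lambda_{K+1}(\widehat H)\le\eta$. ∎

**Fact 3.** Let $V_k$ be an orthonormal basis of the row space of $M_k$. Suppose that Assumption 1 holds and that $[V_1,\dots,V_K]$ has full column rank with singular values at least $1/\sqrt2$. Then $\mathsf{gap}\ge\gamma^2/5$. The singular value bound follows from the incoherence assumption of [CMPC21], by the proof of Claim 1 there.

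*Proof.* Suppose that a partition has defect $g$ with respect to $P,Q$, and let $k\ne l$ share a cell. For every $i$ in that cell, the singular value bound gives $g\ge\|P^\perp\bar M_k\|_{\rm F}\ge\gamma\|P^\perp M_i\|_{\rm F}/\sqrt2$. Therefore
$$
\gamma\le\|D_k-D_l\|_{\rm F}\le2g+\|P^\perp(M_k-M_l)\|_{\rm F}\le5g/\gamma .\qquad∎
$$

## References

[ABM23] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

[AV23] G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*, 2023.

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[BH25] G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. 2025.

[BH26] G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

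[CMPC21] Y. Chen, C. Ma, H. V. Poor, and Y. Chen. Learning mixtures of low-rank models. *IEEE Transactions on Information Theory*, 2021. arXiv:2009.11282.

[CP11] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 2011.

[CQW26] Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[DF80] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.

[DLB25] A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[FLWY18] J. Fan, H. Liu, Z. Wang, and Z. Yang. Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. 2018.

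[KSS+20] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[KWB19] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.

[Lin89] B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 1989.

[LX22] Z. Lyu and D. Xia. Optimal estimation and computational limit of low-rank Gaussian mixtures. arXiv:2201.09040.

[RM14] E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WEM19] A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

[YC15] X. Yi and C. Caramanis. Regularized EM algorithms: a unified framework and statistical guarantees. *NeurIPS*, 2015.

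[YCS16] X. Yi, C. Caramanis, and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.

[ZSWB22] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
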